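# Boundedness of Communicating Timed Processes: The Complexity of Every Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Reachability is undecidable for three timed automata in a row, joined by perfect timed FIFO channels. We show that one can nevertheless decide whether such a network is *bounded*, meaning that the number and the ages of pending messages are bounded, and decide reachability when it is. Our model has dense or discrete time, local clocks, age tests on every channel, and channels with one or several writers. It also has urgent transitions, subject to a syntactic condition that keeps them from stopping time.

We determine the complexity of boundedness for every fixed topology with at least one channel. The problem is undecidable if there is a directed cycle or a process that reads two channels. Otherwise it is complete for $k$-EXPSPACE (PSPACE when $k=0$), where $k$ is a graph parameter that we call the bypass depth. When the topology is part of the input, the decidable case is TOWER-complete, and it is EXPSPACE-complete if every channel has one writer.

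## 1 Introduction

Timed automata that exchange messages over unbounded FIFO channels are a natural model of distributed real-time systems. Abdulla, Atig and Krishna [1] give each message an age and call these networks *communicating timed automata* (CTA). In discrete time, they prove reachability decidable for two processes and one channel, and undecidable for three processes and two channels. The decidable cases known for larger networks allow tests on only one channel per component [7, 8], or bound the number of context switches [1]. Neither restriction covers a pipeline of servers that run forever and all check the freshness of their inputs.

Such a system has a requirement that comes before reachability. Its implementation has finite buffers and must respond in bounded time, so a design in which messages can accumulate or wait without limit is already faulty. A bounded CTA is just a large timed automaton, and can be verified as one. The difficulty is to recognise the bounded CTA, since exploring the state space terminates only when the answer is yes.

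In this paper we solve this problem for every topology. Two standard features are added to the model of [1]. First, transitions may be *urgent*. Without urgency no receiver is obliged to read, and every CTA that sends a message is unbounded. We impose a syntactic progress condition so that urgency cannot stop time. Second, a channel may have several writers, like the mailbox of an actor. Clocks are local unless stated otherwise.

Call a topology *feed-forward* if it has no directed cycle and no process reads two channels. We show that boundedness is decidable exactly on these topologies. They include the pipelines and stars on which [1] proves reachability undecidable, and all acyclic networks with one mailbox per process. On each of them, a terminating algorithm either reports an unbounded channel, or computes buffer sizes and the reachable locations.

The complexity depends on how paths reconverge. If all information from the ancestors of a process passes through that process, its channel can be replaced by one number. If some information can bypass it, a later process can compare a stream with a delayed copy, and the channel becomes a memory. Each bypass in a chain costs exactly one exponential. Table 1 lists the results.

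| Topology | Fixed or input | Boundedness | Where |
|---|---|---|---|
| Not feed-forward | fixed | undecidable | Theorem 2 |
| Two processes, one channel, one global clock | fixed | undecidable | Corollary 3 |
| Feed-forward, depth $0$, at least one channel | fixed | PSPACE-complete | Theorems 4, 8 |
| Feed-forward, depth $k\ge1$ | fixed | $k$-EXPSPACE-complete | Theorems 4, 8 |
| Feed-forward, one writer per channel | input | EXPSPACE-complete | Theorems 4, 9 |
| Feed-forward | input | TOWER-complete | Theorems 4, 8 |

*Table 1. All entries hold in dense and in discrete time, under the progress condition of Section 3, with constants written in binary.*

**Related Work.** The closest result is by Krčál and Yi [11]. For urgent reads and messages without ages, they reduce two processes and one channel to a one-counter machine, which decides boundedness. They also show that a pipeline of three processes is Turing powerful. Clemente, Herbreteau, Stainer and Sutre [8] and Clemente [7] classify topologies with respect to reachability. Their conditions ignore the direction of the channels, whereas ours depends on it. Half-duplex systems [6] are an untimed precedent for a verifiable class whose membership is decidable.

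We reuse several ideas. Letting a sender run behind its receiver, with the difference in a counter, comes from [1, 8, 11]. Our treatment of dense time follows [3, 7]. Analysing a network in topological order is the usual method of network calculus [9], and building long counters from short ones is Stockmeyer's yardstick method [14]. Our contribution is the classification, in particular the bypass depth and the matching upper and lower bounds that it governs.

## 2 Preliminaries

Time ranges over $\mathbb R_{\ge0}$ (dense time) or $\mathbb N$ (discrete time). Every statement below holds for both.

**Timed automata.** A *guard* is a conjunction of constraints $x\bowtie j$, where $x$ is a clock, $j\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. It is *closed* if it uses neither $<$ nor $>$. A timed automaton has finitely many locations, one of them initial, and transitions $(l,g,op,Y,l')$ with a guard $g$, an operation $op$ and a set $Y$ of clocks to reset. Location reachability is PSPACE-complete [2].

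**Complexity classes.** Put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$-EXPSPACE consists of the problems decidable in space $\exp_k(n^{O(1)})$, so $0$-EXPSPACE is PSPACE. TOWER consists of the problems decidable in time, or equivalently space, $\exp_{e(n)}(1)$ for an elementary function $e$. Completeness for TOWER is under elementary reductions [13]. Our other hardness results use polynomial-time reductions.

**Counter machines.** It is undecidable whether the counters of a deterministic two-counter machine stay bounded. Indeed, add to a given machine a third counter that grows at every step, and encode the three counters into two [12]. The resulting machine is bounded iff the given one halts.

## 3 Communicating Timed Automata with Urgency

A *topology* consists of finitely many processes and channels. Each channel has one reader and a nonempty set of writers. The topology is *point-to-point*, as in [1], if each channel has one writer. There is an edge $u\to v$ when $u$ writes to a channel read by $v$. We write $P(v)$ for the set of *ancestors* of $v$, that is, the processes with a nonempty path to $v$.

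A *CTA* $\mathcal N$ has a finite message alphabet and assigns to each process $v$ a timed automaton $A_v$ with its own clocks. The operations are:

1. $\mathsf{nop}$, which does not involve a channel;
2. $c!a$, by which a writer of $c$ appends $a$ with age $0$;
3. $c?(a\in I)$, by which the reader removes the head of $c$, provided that it is $a$ and its age lies in the interval $I$, whose endpoints are in $\mathbb N\cup\{\infty\}$;
4. $c=\epsilon$, by which the reader tests that $c$ is empty.

Some transitions are declared *urgent*, in the sense of the eager transitions of [4]. Throughout, we require the following *progress condition*. Its second part is a weak form of strong non-Zenoness [15].

- **(P1)** The guards and age intervals of urgent transitions are closed.
- **(P2)** Every cycle of urgent transitions that contains no operation of kind 3 resets some clock $x$ and has a guard implying $x\ge1$.

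The CTA of [1] have no urgent transitions, so they satisfy the condition. We write $n$ for the size of $\mathcal N$, with constants in binary, and $K$ for its largest constant.

**Configurations and Transitions.** A configuration gives a location and a clock valuation to each process, and a sequence of messages with ages to each channel. Initially, clocks are $0$ and channels are empty. A discrete step executes one enabled transition of one process. A delay of length $d$ adds $d$ to all clocks and ages. It is allowed if no urgent transition is enabled after any delay $d'\in[0,d)$. We identify runs that differ only in how delays are split.

**The Boundedness Problem.** A channel is *$B$-bounded* if, in every reachable configuration, it holds at most $B$ messages, each of age at most $B$. The CTA is *bounded* if all its channels are $B$-bounded for some $B$. The problem is to decide whether a given CTA is bounded. Corollary 10 treats the variant that ignores ages.

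**Definition 1.** A topology is *feed-forward* if it has no directed cycle and each process reads at most one channel. We then write $c_v$ for the channel read by $v$, if there is one.

A process $u$ is *bypassed on the way to $v$*, written $u\lhd v$, if $u\in P(v)$ and some process of $P(u)$ has a path to $v$ that avoids $u$. The *depth* $\delta(v)$ is the largest $k$ for which there is a chain
$$u_1\lhd u_2\lhd\dots\lhd u_{k+1}=v .$$
The *(bypass) depth* of the topology is the largest $\delta(v)$.

If $w\lhd u$ and $u\in P(v)$, then $w\lhd v$. Consequently,
$$u\in P(v)\ \Rightarrow\ \delta(u)\le\delta(v),\qquad\qquad u\lhd v\ \Rightarrow\ \delta(u)<\delta(v). \tag{1}$$

The feed-forward point-to-point topologies are the forests directed away from their roots, and they have depth $0$. For an example of depth $k$, let $\mathcal T_k$ have processes $u_0,\dots,u_{k+1}$, where $u_i$ writes to the channels of $u_{i+1}$ and $u_{i+2}$ whenever these exist.

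## 4 The Decidability Border

### 4.1 Undecidable Boundedness

**Theorem 2.** *Boundedness is undecidable over every fixed topology that is not feed-forward.*

*Proof.* All transitions below are urgent and occur at integer times. Processes that are not mentioned do nothing.

*A directed cycle.* We use the classical simulation of [5]. Choose a simple cycle and a process $v$ on it. The other processes on the cycle relay each message at once, so $v$ has a queue at its disposal. Performing one operation per time unit, $v$ simulates a deterministic Turing machine by rotating its configuration through the queue. It adds one blank cell at each rotation, and it empties the queue if the machine halts. The CTA is bounded iff the machine halts.

*Two input channels.* Suppose that there is no cycle and that $v$ reads $c_1$ and $c_2$. One writer of each $c_j$ sends a message at times $0,2,4,\dots$. At each odd time, $v$ executes one instruction of a deterministic two-counter machine. Just before it does so, a value $z$ of counter $j$ is represented by $z+1$ messages in $c_j$, of ages $2z+1,\dots,3,1$.

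To keep the value of counter $j$, the process reads one message from $c_j$. To increment it, the process reads none. To test and decrement it, the process reads the head. If the age is $1$, the counter is zero. If the age is at least $3$, the counter is positive, and the process reads a second message. After halting, it keeps both values forever. The CTA is bounded iff the counters are. ∎

As in [1], a global clock, which all processes may test and reset, can take the place of a return channel.

**Corollary 3.** *If one global clock is allowed, boundedness is undecidable for two processes and one channel.*

*Proof.* The reader runs the queue machine of the first case, over letters $a_0,\dots,a_{m-1}$. To append $a_j$, it waits for a positive integer time congruent to $j$ modulo $m$, resets the global clock $g$, and waits two more time units. The writer counts time modulo $m$. At every integer time $t\ge2$ at which $g=1$, it sends $a_{(t-1)\bmod m}$. ∎

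### 4.2 Decidable Boundedness

**Theorem 4.** *There is an algorithm that decides whether a feed-forward CTA is bounded. If it is, the algorithm computes a bound $B$ and the reachable locations of each process.*

1. *For a fixed topology of depth $k$, it uses space $\exp_k(n^{O(1)})$, and $B\le\exp_{k+1}(n^{O(1)})$.*
2. *With the topology in the input, the problem is in TOWER. It is in EXPSPACE for point-to-point topologies.*

**The Idea.** We examine the channels in topological order and stop at the first unbounded one. When we reach $c_v$, all channels upstream of it have known bounds, and we describe $v$ and its ancestors by a one-counter automaton $\mathcal O$. Storing all upstream channels in the control of $\mathcal O$ would cost an exponential per process. We store only the channels of bypassed processes, and replace each of the others by a time difference.

Let $U$ be a set of processes that contains the ancestors of its members. We write $\mathcal N|U$ for the network formed by these processes and the channels they read. Its writes to other channels have no effect. The first lemma, proved in Appendix A, says that the rest of the network cannot constrain $\mathcal N|U$.

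**Lemma 5.** *The runs of $\mathcal N|U$ are exactly the projections of the runs of $\mathcal N$. Each of them can be prolonged to any later time.*

Thus the contents of $c_v$ and the locations of $v$ can be studied in $\mathcal N|(P(v)\cup\{v\})$.

**Lagged Composition.** A *system* is a transition system with instantaneous steps and delays, in which delays can always be split. If a system writes to $c_u$, the *trace* of one of its runs consists of its duration and the sequence of letters written to $c_u$, with their times.

Let $\mathcal S$ be a system that writes to $c_u$. Let $\mathcal R$ be a system that contains the process $u$, does not write to $c_u$, and has no other contact with $\mathcal S$. We write $\mathcal S\parallel\mathcal R$ for their ordinary composition through $c_u$.

In the *lagged composition* $\mathcal S\triangleright\mathcal R$, the two sides have separate current times $s\le t$. The difference $t-s$ is the *lag*. The channel is replaced by one of the following modes.

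- $\mathsf{empty}$, the initial mode. Here $s=t$. Both sides may move, and they delay together. The process $u$ sees an empty channel. Writing $a$ leads to $\mathsf{head}(a)$.
- $\mathsf{head}(a)$. The system $\mathcal S$ is suspended, and $\mathcal R$ moves and delays alone. The process $u$ sees a head $a$ of age $t-s$. Reading it leads to $\mathsf{seek}$.
- $\mathsf{seek}$. The process $u$ is suspended, and no time passes for $\mathcal R$. The system $\mathcal S$ moves and delays, subject to $s\le t$. Writing $a$ leads to $\mathsf{head}(a)$. When $s=t$, the mode may change to $\mathsf{empty}$.

Urgency is evaluated on each side from what that side sees. The result is again a system, with current time $t$. In it, the delays of $\mathcal S$ in mode $\mathsf{seek}$ count as instantaneous steps. Appendix B proves the following.

**Lemma 6.** *Suppose that $\mathcal S$ has the same traces as $\mathcal N|P(u)$.*

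1. *The compositions $(\mathcal N|P(u))\parallel\mathcal R$ and $\mathcal S\triangleright\mathcal R$ induce the same runs of $\mathcal R$.*
2. *Let $m\ge1$. In the first composition, a given run of $\mathcal R$ can end with at least $m$ messages in $c_u$, the oldest of age $h$, iff in the second it can end in a mode $\mathsf{head}(a)$ with lag $h$, in a state from which $\mathcal S$ can write $m-1$ more messages within time $h$.*

**Construction of $\mathcal O$.** Fix a process $v$ with an input channel. Assume that each channel $c_u$ with $u\in P(v)$ is known to be $B_u$-bounded. Call $u\in P(v)\cup\{v\}$ a *gate* if it has an input channel and $u\lhd v$ fails. In particular, $v$ is a gate. Gates have two properties.

- Within $P(v)\cup\{v\}$, every edge that leaves $P(u)$ ends in the gate $u$. Any other such edge would begin a path to $v$ that avoids $u$.
- If two distinct gates $u,u'$ have a common ancestor $w$, then one is an ancestor of the other. Indeed, a path from $w$ through $u'$ to $v$ must visit $u$.

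For each gate $u$, in topological order, we define a system $\mathcal S_u$ with the same traces as $\mathcal N|P(u)$. Let $u_1,\dots,u_r$ be the gates in $P(u)$ that are not ancestors of another gate in $P(u)$. The sets $P(u_i)$ are pairwise disjoint. Each communicates with the rest of $P(u)$ only through $c_{u_i}$, and none writes to $c_u$.

Starting from $\mathcal N|P(u)$, replace each subnetwork $P(u_i)$ and its channel $c_{u_i}$ in turn by a lagged composition with $\mathcal S_{u_i}$. The result is $\mathcal S_u$. By Lemma 6, each replacement preserves the traces. Every channel that is still stored explicitly is read by a process that is not a gate, hence by some $w\lhd v$.

Let $\mathcal O$ be $\mathcal S_v\triangleright A_v$ with one further mode, $\mathsf{count}$. This mode may be entered from any $\mathsf{head}(a)$ and is never left. In it, only $\mathcal S_v$ moves and delays, subject to $s\le t$, and its writes to $c_v$ are called *counted*. From now on, $s$ and $t$ are the times of this outermost composition.

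A lag grows only in the modes $\mathsf{head}(a)$. So Lemmas 5 and 6 give:

> The channel $c_v$ is bounded iff the lag $t-s$ and the number of counted writes are bounded over all runs of $\mathcal O$. Moreover, $\mathcal O$ and $\mathcal N$ reach the same locations of $A_v$.

By the same lemmas, the inner lag at a gate $u\ne v$ never exceeds $B_u$, and every stored channel $c_w$ is $B_w$-bounded. We discard all states that violate these bounds. We also allow only delays of length at most $1$, at every level of the construction, which loses no runs.

**State Space of $\mathcal O$.** The *discrete part* of a state consists of the locations, the modes and the letters in the stored channels. The rest of the state is described by *timestamps*:

- the current times of both sides of each lagged composition;
- the writing time of each stored message;
- the time of the last reset of each clock.

When a clock exceeds $K$, we record this in the discrete part and drop its timestamp. Put
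$$E=\sum_{u\lhd v}B_u,\qquad W=K+\sum_{u\in P(v)}B_u,$$
with $B_u=0$ for a process without an input channel. There are $O(n+E)$ timestamps. Those of $\mathcal S_v$ lie in $[s-W,s]$, and those of $A_v$ lie in $[t-K,t]$.

Two states are *equivalent* if they have the same discrete part and agree on $\lfloor p-p'\rfloor$ for every ordered pair $p,p'$ of timestamps. A class is determined by the number $z=\lfloor t-s\rfloor$ and a *control state* $q$, which records:

- the discrete part;
- $\lfloor s-p\rfloor$ for the timestamps $p$ of $\mathcal S_v$, and $\lfloor t-p\rfloor$ for those of $A_v$;
- the order, with ties, of the fractional parts of all the numbers $p-s$.

A control state can be written with
$$\lambda=O\big((n+E)\log(n+W)\big)\tag{2}$$
bits. Let $Q=2^\lambda$.

**Lemma 7.** *Equivalence is a bisimulation, if the lengths of delays are ignored. A step changes $z$ by at most $1$. For $z\ge K+2$, the existence of a step from $(q,z)$ to $(q',z+e)$ does not depend on $z$. Steps between classes can be recognised in space polynomial in $\lambda+\log(z+2)$.*

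*Proof.* Let two equivalent states have corresponding timestamps $p$ and $\bar p$. The map $p+j\mapsto\bar p+j$, for $j\in\mathbb Z$, is well defined and increasing, because $p+j\ge p'+j'$ iff $\lfloor p-p'\rfloor\ge j'-j$. Linear interpolation extends it to an increasing bijection $f$ of $\mathbb R$ with $f(x+1)=f(x)+1$.

Such a map preserves all comparisons between a difference of two times and an integer. It therefore preserves guards, age tests, urgency, the order of current times and the bound $1$ on delays. Current times that advance together are equal, so joint delays are preserved too. Thus $f$ maps every step of the first state to a step of the second, with equivalent targets. In discrete time, $f$ is an integer translation.

Since delays have length at most $1$, a step changes $z$ by at most $1$. If $z\ge K+2$, the lag exceeds $K$ throughout the step. Age tests on $c_v$ then have a fixed outcome, and $s<t$ holds. Shifting all timestamps of $A_v$ by an integer, so that still $z\ge K+2$, therefore preserves the step and its two control states.

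Finally, steps are computed as for regions. Choose a representative with equally spaced fractional parts. Up to equivalence, a delay ends at one of these fractional parts or halfway between two consecutive ones, and urgency need only be checked at such points. ∎

**Proof of Theorem 4.** For each $v$ in topological order, we make two tests on the graph of classes of $\mathcal O$.

First, we test whether $z$ can reach $K+2+Q$. Suppose that it can, and stop a run when it first does. Consider the last visits of this run to the values $K+2,\dots,K+2+Q$. Two of them have the same control state. The path between them increases $z$ and stays at or above $K+2$. By Lemma 7 it can be repeated forever, so $c_v$ is unbounded.

Otherwise, at most $M=Q(K+Q+2)$ classes are reachable, and all ages in $c_v$ are below $M$. We then test whether a reachable cycle contains a counted write. If so, $c_v$ is unbounded. If not, every run has fewer than $M$ counted writes, and we set $B_v=M$. The same finite graph gives the reachable locations of $A_v$. For a process without an input channel, we use the classes of $A_v$ alone.

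**Complexity.** Both tests are reachability questions in a graph with $2^{O(\lambda)}$ vertices. By Lemma 7 and Savitch's theorem, they need space polynomial in $\lambda$. Also, $\log B_v=O(\lambda)$.

Fix the topology. We show in topological order that the value of $\lambda$ for $v$ is at most $\exp_{\delta(v)}(n^{O(1)})$. By (1) and the induction hypothesis, this bound holds for $\log B_u$ when $u\in P(v)$, and for $B_u$ itself when $u\lhd v$. So it holds for $\log W$ and for $E$, and by (2) for $\lambda$. This proves item 1.

With the topology in the input, each process adds a bounded number of exponentials, which gives a tower of height $O(n)$. In the point-to-point case $E=0$. By (2), each process then multiplies $\log(n+W)$ by $O(n)$, so $\lambda\le n^{O(n)}$. This proves item 2. ∎

## 5 Lower Bounds

### 5.1 One Exponential for Each Bypass

**Theorem 8.** *Over every fixed feed-forward topology of depth $k$ with at least one channel, boundedness is $k$-EXPSPACE-hard. So is location reachability for bounded CTA. With the feed-forward topology in the input, both problems are TOWER-hard.*

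*Proof.* For $k=0$, let a writer run an arbitrary timed automaton without using its channel. This CTA is bounded, and its reachability problem is PSPACE-hard. If we add a sending loop at the target location, it becomes unbounded iff the target is reachable.

Now let $k\ge1$, and fix a chain $u_1\lhd\dots\lhd u_{k+1}$. Let $\mathcal M$ be a deterministic Turing machine that halts on input $y$ within space $\exp_k(p)$, where $p$ is polynomial in $|y|$. We build a CTA that is unbounded iff $\mathcal M$ accepts $y$. This suffices because space classes are closed under complement.

**Rounds.** All transitions are urgent. Each process performs one *round* at each time $1,2,3,\dots$. If it has an input channel, it either *skips* or reads a *frame*, which consists of one message from each writer. It then writes one message, marked with its name, to each of its output channels.

Every round is completed before time passes. Indeed, a topologically first process with an unfinished round always has an enabled transition. Hence each channel holds a sequence of frames, and the frame written in round $r$ is read in round $r+d$, where $d$ is the number of earlier skips of the reader. The CTA is therefore bounded iff the numbers of skips are bounded over all runs. Only $u_1,\dots,u_{k+1}$ will ever skip.

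**Tracks.** For $1\le i\le k$, choose $w_i\in P(u_i)$ with a path to $u_{i+1}$ that avoids $u_i$. Call this path the *fast track* of level $i$. As the *slow track*, choose a path from $w_i$ through $u_i$ to $u_{i+1}$. Tracks may overlap, and messages have a separate field for each track.

In each round, $w_i$ chooses a symbol or a gap, and writes it on both tracks of level $i$. An inner process of a track copies the field from the frame it reads to the message it writes. When it skips, it writes a gap. Both tracks therefore deliver the same sequence $x_1x_2\cdots$ of symbols.

The number of rounds that a symbol needs to enter the channel of $u_{i+1}$ is the sum of the skips that the inner processes have made before reading it. These processes are ancestors of $u_{i+1}$, so only $u_1,\dots,u_i$ contribute to the sum.

**Comparing the Two Copies.** The process $u_{i+1}$ requires $x_1$ to appear on the fast track in an earlier frame than on the slow track. It also requires each track to be free of gaps after its first symbol. While these requirements hold, there is a $D\ge1$ such that it first reads $x_1,\dots,x_D$ and then reads the pairs $(x_j,x_{j-D})$ for $j>D$. Its own skips do not affect this alignment.

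The process checks that $x_1$ is the only occurrence of $\#$ among $x_1,\dots,x_D$, and that $x_j=\#$ iff $x_{j-D}=\#$. The stream then has the form
$$\#\,b_0\,\#\,b_1\,\#\,b_2\cdots,\qquad |b_0|=|b_1|=\dots=D-1,$$
and each block after the first is read together with its predecessor. If any check fails, the process abandons the comparison and goes on relaying without further skips.

**The Encoding.** The processes of the chain behave as follows.

- The process $u_1$ skips the first $d_1=2^p+10$ rounds, which it measures with a clock.
- For $1\le i<k$, the process $u_{i+1}$ checks that $b_0,b_1,\dots$ are the binary numerals $0,1,2,\dots$, least significant bit first. This needs only a carry bit. It skips two rounds after each correct block, and it ends the comparison after the block $1\cdots1$.
- The process $u_{k+1}$ checks that $b_0$ is the initial configuration of $\mathcal M$ on $y$, padded with blank cells, and that each later block is the successor of the previous one. The check fails if the head leaves the block. After a correct accepting configuration, it skips forever.

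The CTA has size polynomial in $|y|$.

**Soundness.** At level $i$, the offset $D$ is at most the total number of skips of $u_1,\dots,u_i$. For $i<k$, the process $u_{i+1}$ accepts at most $2^{D-1}$ blocks, so it skips at most $2^D$ times. By induction, the skips of $u_1,\dots,u_k$ are bounded over all runs, whatever the $w_i$ choose. So if the CTA is unbounded, $u_{k+1}$ has verified an accepting computation of $\mathcal M$ on $y$.

**Completeness.** Suppose that $\mathcal M$ accepts $y$. We choose the streams level by level. Let $w_i$ send gaps until $u_1,\dots,u_i$ have made all their skips, and let $d_1,\dots,d_i$ be the numbers of these skips. From then on, both tracks of level $i$ have constant latency. The slow track contains $u_i$ and the fast track does not, so the latencies differ by
$$D_i\ \ge\ d_i-\sum_{j<i}d_j .$$
Let $w_i$ send the correct stream, without gaps, in blocks of length $D_i-1$. For $i<k$, this gives $d_{i+1}=2^{D_i}$.

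We claim that $d_i\ge10$ and $\sum_{j<i}d_j\le d_i/2$. This holds for $i=1$. If it holds for $i$, then $D_i\ge d_i/2$, and hence $d_{i+1}\ge2^{d_i/2}\ge3d_i$. The claim for $i+1$ follows.

In particular, each $D_i$ is positive and $D_{i+1}\ge2^{D_i-1}$. Since $D_1=2^p+10$, induction gives $D_i\ge\exp_i(p)+2$. The blocks of level $k$ can thus hold the computation of $\mathcal M$. So $u_{k+1}$ skips forever in this run, and its channel grows without bound.

For reachability, let $u_{k+1}$ enter a target location instead of skipping. The CTA is then always bounded.

For TOWER-hardness, use the topologies $\mathcal T_k$ with $w_i=u_{i-1}$. Each process lies on a bounded number of tracks, so the construction takes time polynomial in $k+p+|y|$. For a problem in TOWER, an elementary value of $k$ suffices. ∎

If $u_{k+1}$ counts like the other processes of the chain, we obtain a bounded CTA of size $O(p)$ in which some channel holds at least $\exp_{k+1}(p)$ messages. So the number of exponentials in the bound $B$ of Theorem 4 is also optimal for every such topology.

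### 5.2 Point-to-Point Pipelines

Without a bypass, a process can still square a length of time.

**Theorem 9.** *Boundedness is EXPSPACE-hard for point-to-point pipelines whose length is part of the input.*

*Proof.* A Turing machine that halts within space $S$ can be simulated by a three-counter machine in $2^{O(S)}$ steps [10]. It is therefore EXPSPACE-hard to distinguish, given a three-counter machine and $m$ in unary, whether the machine accepts within $2^{2^m}/4$ steps or never accepts. All transitions below are urgent.

**The Timer.** A *stream of period $P$* has one message at each time $1,2,\dots$, and that message is marked iff the time is a multiple of $P$. The first process produces a stream of period $2$. Each of the next $m$ processes writes one message per time unit and reads as follows.

- It starts at half speed, reading one message every second time unit.
- On reading a marked message of age at least $1$, it reads one more message at once. It then continues at one message per time unit.
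- On reading a marked message of age $0$, it marks its current output and returns to half speed.

If the input has period $P\ge2$, the $j$th marked message is read at age $P-j+1$, for $1\le j\le P+1$. The behaviour then repeats. So the input channel is bounded and the output has period $P(P+1)$. The last stream has period at least $2^{2^m}$.

**The Counters.** We use the encoding of [1]. A process $C_0$ reads the timer without delay. At each even time before the first mark, it sends a transition of the machine, following the control graph and guessing the outcomes of tests. If it reaches the accepting state, it sends $\mathsf{acc}$ at all later even times.

Three processes $C_1,C_2,C_3$ follow. Suppose that a transition adds $\Delta_j$ to counter $j$, where at most one $\Delta_j$ is nonzero and $|\Delta_j|\le1$. When $C_j$ reads this transition, it checks that the age is $0$ if the transition requires counter $j$ to be zero. It checks that the age is at least $1$ if the transition requires the counter to be positive, as every decrement does. It then forwards the transition, if $j<3$, and waits $2+\Delta_1+\dots+\Delta_j$ time units.

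Thus $C_j$ spends $\Delta_j$ more time on the transition than its predecessor does. By induction, the age that $C_j$ sees is the value of counter $j$ before the transition.

After a failed check, a process discards all further messages at once. Otherwise, $C_1$ and $C_2$ forward $\mathsf{acc}$ without waiting, and $C_3$ never reads it. If the machine accepts, the channel of $C_3$ can therefore grow forever. If it does not, every $\mathsf{acc}$ is discarded. The timer bounds the number of transitions sent, and each causes a wait of at most $3$ per process, so the CTA is bounded. ∎

### 5.3 Ignoring Ages

**Corollary 10.** *Consider the problem of whether the number of pending messages is bounded, regardless of their ages. Over a fixed topology, it is decidable iff the topology is feed-forward. With a feed-forward topology in the input, it is TOWER-complete.*

*Proof.* Each CTA built for Theorems 2 and 8 is either bounded or accumulates unboundedly many messages. So those lower bounds apply.

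For the upper bound, take $\mathcal S_v=\mathcal N|P(v)$. Store all its channels, whose lengths are bounded by induction, and drop the timestamps of messages older than $K$. Lemma 7 still applies. The classes of $\mathcal O$ form a one-counter automaton whose size is elementary in $n$ and the earlier bounds.

The possible numbers of counted writes are then the lengths of the words of a context-free language. Finiteness of such a language is decidable, and the words of a finite one have length at most exponential in the size of its grammar. Again, each process adds a bounded number of exponentials. ∎

## 6 Discussion

Theorems 2, 4 and 8 give the complexity of boundedness for every topology with a channel. For the point-to-point topologies of [1], boundedness is decidable exactly on forests directed away from their roots. It is PSPACE-complete on each fixed forest of this kind that has a channel. Thus the pipeline, the star and the broom of [1], which all have undecidable reachability, are separated by boundedness: the first two are decidable and the broom is not.

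We close with three remarks on the scope of the results.

1. Some progress condition is necessary. Take $C_0,C_1,C_2$ from Theorem 9, with no timer and no $\mathsf{acc}$, for a deterministic two-counter machine. Let a failed check lead to an urgent loop that stops time, in violation of (P2). The first wrong guess is then detected within a time bounded by the sum of the counters. This pipeline is bounded iff the machine is, which is undecidable.
2. The algorithm stops at the first unbounded channel. It gives no answer about the processes downstream of that channel, where the undecidability result of [1] applies.
3. For the variant that ignores ages, we have the decidability border and the overall complexity. We do not know whether the upper bound for each fixed topology also carries over.

# Appendix

## A Proof of Lemma 5

The processes outside $U$ share no clock with $U$ and write to no channel read in $U$. So the projection of a run of $\mathcal N$ is a run of $\mathcal N|U$.

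Conversely, take a run of $\mathcal N|U$ and replay its steps at their original times. Let the other processes behave *lazily*: they take an urgent transition whenever one is enabled, and take no other transition. By (P1), the delays after which a given urgent transition is enabled form a closed interval, possibly empty. So when no lazy process has to move, time can advance to the next instant at which one does, to the next replayed step, or to the end of the run.

The replay is completed unless it produces infinitely many steps in bounded time. Suppose that it does. Choose a process that makes infinitely many steps while its ancestors make finitely many. This process is lazy and receives finitely many messages. From some point on, it takes only urgent transitions that read no message, and those taken infinitely often contain a cycle. By (P2), some clock is reset infinitely often and is at least $1$ infinitely often. This is impossible in bounded time.

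To prolong a run of $\mathcal N|U$, let all processes of $U$ behave lazily from its last configuration. The same argument applies. ∎

## B Proof of Lemma 6

The statements about $\mathcal S\triangleright\mathcal R$ depend only on the traces of $\mathcal S$. Indeed, between two writes, $\mathcal S$ affects the composition only through the time that it lets pass. Its run, including the continuation in item 2, can therefore be replaced by any run with the same trace, after splitting delays where needed. So we may assume that $\mathcal S=\mathcal N|P(u)$.

**From the ordinary to the lagged composition.** We follow a run of $\mathcal S\parallel\mathcal R$ and maintain this invariant.

- The system $\mathcal R$ is in the same state in both compositions.
- If $c_u$ is empty, the mode is $\mathsf{empty}$, and $\mathcal S$ is also in the same state in both.
- If $c_u$ has head $a$, the mode is $\mathsf{head}(a)$, and $\mathcal S$ is in the state that it had just after writing that message.

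In the last case, the lag is the age of the head. Hence $u$ sees the same head in both compositions, and the same steps and delays of $\mathcal R$ are allowed.

While the channel is nonempty, we postpone the steps and delays of $\mathcal S$. When the head is read, we replay them in mode $\mathsf{seek}$ up to the next write. If no postponed write remains, we replay all of them, reach $s=t$ and enter $\mathsf{empty}$. This restores the invariant.

If the run ends with at least $m$ messages in $c_u$, the oldest of age $h$, then the postponed part has duration $h$ and contains at least $m-1$ writes.

**From the lagged to the ordinary composition.** A run of $\mathcal S\triangleright\mathcal R$ gives a run of $\mathcal R$ of duration $t$ and a run of $\mathcal S$ of duration $s\le t$. For item 2, extend the latter by the given continuation. Then prolong it to time $t$, using Lemma 5. Merge the two runs in order of time. Simultaneous steps keep their order from the lagged run, and added steps come last among them.

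Consider a step of $u$, or a delay of $\mathcal R$, made when $j-1$ messages have been read.

- Suppose that the mode was $\mathsf{head}(a)$. The $j$th write came earlier in the lagged run and at no later time. It therefore comes earlier in the merge. The head is that message, and its age equals the lag.
- Suppose that the mode was $\mathsf{empty}$. The $j$th write, if there is one, comes later in the lagged run or is an added step. The two current times are equal throughout this mode, so the write occurs no earlier than the end of the step or delay. It therefore comes later in the merge, and the channel is empty.

In both cases, $u$ sees what it saw in the lagged run. The other steps of $\mathcal R$, and the whole run of $\mathcal S$, do not depend on the contents of $c_u$. So the merge is a run of $\mathcal S\parallel\mathcal R$.

In item 2, the final channel contains the head, of age $h$, followed by the $m-1$ messages of the continuation. ∎
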